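# A Short Proof of Gabow's Bound for Arboricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow proved that the integral and fractional arboricity of a graph with $n$ vertices, $m$ edges and nonnegative edge capacities can be computed deterministically in time $O(nm\log(n^2/m))$ and space $O(m)$, with unit-cost arithmetic. His proof combines parametric maximum flow, a reduction to directed cuts, and a parametric extension of the Hao–Orlin algorithm. We prove the same theorem with one push-relabel loop on the given graph. The loop splits the vertex set $n-1$ times, and a one-step induction shows that one of the sets it splits is densest. The only algorithmic result we import for this is the time bound for dynamic trees. The same loop gives Gabow's bounds of $O(n^2m\log(n^2/m))$ time and $O(m)$ space for a minimum-cost base of a graphic polymatroid and for the strength of a network.

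## 1. Introduction

Let $G=(V,E)$ be an undirected graph with capacities $c\in\mathbf R_+^E$, and let $\gamma(W)$ be the set of edges with both ends in $W\subseteq V$. The *fractional arboricity* is

$$\Gamma=\max\left\{\frac{c(\gamma(W))}{|W|-1}\;\middle|\;W\subseteq V,\ |W|>1\right\}. \tag{1}$$

A set attaining the maximum is *densest*. The *integral arboricity* is $\lceil\Gamma\rceil$. For integral $c$ it is the least number of forests that cover each edge $e$ exactly $c(e)$ times [NW64].

Answering a question of Gallo, Grigoriadis and Tarjan [GGT], Gabow showed that both numbers can be found in time $O(nm\log(n^2/m))$ and space $O(m)$ [Ga, Theorem 5.1]. Our main result is a simpler proof of this theorem (Theorem 3.1 below). Short additional arguments recover his theorems on minimum-cost bases and on packing [Ga, Theorems 6.1 and 7.1]. Like those theorems, ours do not list the covering forests or packed trees. We do not treat his separate algorithm for $O(1)$ capacities or his parametric cut problem on general digraphs.

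Gabow's proof has three stages. The parametric flow algorithm of [GGT] computes $\max c(\gamma(W))/|W|$. A residual network of a bipartite flow problem is then converted into an "equivalent graph", whose directed cuts encode (1). Finally the minimum cut algorithm of Hao and Orlin [HO] is modified to perform Newton iterations on that graph. The last stage relies on the internal invariants of [HO], on its count of dormant sets, and on its dynamic tree implementation.

We know of no other proof of the theorem for arbitrary capacities. For polynomially bounded integral capacities there are now randomized almost-linear algorithms, one via directed minimum cut [CFL, FLS] and one via the cut hierarchy [CS]. For uncapacitated multigraphs there is a deterministic almost-linear algorithm that also finds the forests [GHJ]. These rest on almost-linear network flow, and they do not give a bound independent of the capacities.

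Our proof uses none of Gabow's three stages. We divide the capacity of each edge between its two ends. Suppose a set $B$ carries the whole of every edge touching it, and each vertex of $B$ carries at most $k$. Then a set of ratio greater than $k$ need only be sought inside $B$ or inside its complement. Push-relabel finds such a set $B$ whenever $k$ is at least the ratio of the *whole* current vertex set, and this condition can be enforced by one assignment. So we split, and continue in both parts with the labels we already have. There is no auxiliary network, preliminary flow computation, Newton iteration or dormant set. Sections 2 and 3 contain the entire proof, including the amortized analysis that [Ga] takes from [GGT] and [HO].

The ingredients have well-known sources. Push-relabel is due to Goldberg and Tarjan [GT], as is the use of dynamic trees of bounded size with separate counts for large and small trees. Section 3 adapts their argument. Keeping labels when a parameter changes is from [GGT]. Taking a lowest vertex as the next sink, and refusing to lift a vertex that is alone on its level, are from [HO]; that algorithm and its use in [Ga] are the closest predecessors of ours. Dividing edges between their ends underlies the flow model of [PQ] and the sparsity tests of [LS, DM]. Other push-relabel algorithms for matroid covering appear in [FM, Q]. Our contribution is the splitting scheme, which makes a search over $k$ unnecessary.

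Section 2 gives the algorithm and proves it correct, and Section 3 bounds its time. Sections 4 and 5 treat bases and packing. We finish this section with our conventions.

Graphs have no loops but may have parallel edges. The input has no isolated vertices, so $n\le 2m$, and as usual $m=O(n^2)$. Logarithms in time bounds are taken to be at least 1. Arithmetic operations and comparisons take unit time. For $F\subseteq E$ we write $c(F)=\sum_{e\in F}c(e)$. A vector $c\in\mathbf R_+^E$ is *$k$-sparse* if $c(\gamma(W))\le k(|W|-1)$ for every nonempty $W\subseteq V$. Thus $\Gamma$ is the least $k$ for which $c$ is $k$-sparse. The graph $G/W$ is obtained by deleting $\gamma(W)$ and identifying the vertices of $W$.

## 2. The splitting algorithm

This section states the algorithm and shows that its output is $\Gamma$. Termination follows from the counts in Section 3.

The algorithm maintains a number $k$ and a partition of $V$ into *blocks*. Edges between different blocks are ignored. The capacity of every other edge is divided into two nonnegative *shares*, one for each end. The *load* $\ell(v)$ is the sum of the shares of $v$. Hence the loads in a block $U$ sum to $c(\gamma(U))$.

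Each vertex also has an integer *level* $d(v)$. An edge is *open* if its ends are on different levels and its lower end has a positive share; otherwise it is *closed*. We regard open edges as directed downward.

A *round* splits one block $U$. It fixes a lowest vertex $r$ of $U$, and calls a vertex $v\in U-r$ *active* if $\ell(v)<k$. Consider a path of open edges starting at an active vertex $v$. Let $\Delta$ be the minimum of $k-\ell(v)$ and the lower shares on the path. A *shift* along the path moves $\Delta$ from the lower share to the upper share of each of its edges. This raises $\ell(v)$ by $\Delta$, lowers the load of the last vertex by $\Delta$, and changes no other load. A *pull* at $v$ consists of one or more shifts along paths starting at $v$. The choice of paths affects only the running time and is made in Section 3.

```
k ← 0; make V the only block; set all levels to 0; choose any shares;
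while some block U has |U| > 1 do begin
    k ← max{k, c(γ(U))/(|U|−1)};                              /* adjust */
    r ← a lowest vertex of U;  B ← ∅;
    while B = ∅ do
        if no vertex is active then B ← U − r
        else begin
            v ← a highest active vertex;
            if an open edge leaves v then pull at v
            else if another vertex of U has level d(v)
                then d(v) ← d(v) + 1                          /* lift */
            else B ← {u ∈ U | d(u) ≥ d(v)}; end;
    replace U by the two blocks B and U − B; end;
```

The adjust line never decreases $k$, never increases a capacity or a share, and establishes

$$c(\gamma(U))\le k(|U|-1). \tag{2}$$

The next three lemmas use nothing else about this line, and they allow any initial value $k\ge0$.

**Lemma 2.1.** Only a lift can open an edge, and the following always hold.

(i) Every open edge joins consecutive levels.

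(ii) Every vertex above level 0 has load at most $k$.

(iii) Every level is at most $n-1$.

*Proof.* A shift alters only edges that are already open, and adjusting or splitting increases no share. So only a lift can open an edge. Suppose $v$ is lifted from level $h$. No open edge leaves $v$, so by (i) all its open edges go to level $h+1$, and the lift closes these. The edges it opens join $v$ to level $h$. This preserves (i).

A vertex is lifted only when its load is below $k$, and no load is ever raised to more than $k$. This gives (ii). A lift never empties a level, so the levels occupied by $V$ form an interval of integers starting at 0. This gives (iii). ∎

**Lemma 2.2.** When $B$ is chosen, $\emptyset\ne B\subseteq U-r$, every load in $B$ is at most $k$, and every edge between $B$ and $U-B$ has share 0 at its end in $U-B$.

*Proof.* Suppose no vertex is active. Then all $|U|-1$ vertices of $B=U-r$ have load at least $k$. By (2) they have load exactly $k$, and $r$ has load 0.

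Otherwise $v$ is the only vertex of $U$ on its level. Since $r$ is never lifted it is still lowest, so $d(v)>d(r)\ge0$. Thus $v\in B$, $r\notin B$, and (ii) bounds the loads in $B$. An edge from $B$ down to $U-B$ either starts at $v$ or descends at least two levels. In both cases it is closed, so its lower share is 0. ∎

In particular there are $n-1$ rounds.

**Lemma 2.3.** When the algorithm halts, $c$ is $k$-sparse.

*Proof.* We show $c(\gamma(W))\le k(|W|-1)$ by induction on $|W|$. This is trivial for $|W|=1$. For $|W|>1$ consider the round that first separates $W$, so that $W\subseteq U$ and $W$ meets both $B$ and $U-B$. By Lemma 2.2, every edge of $\gamma(W)$ that touches $B$ is carried entirely by $W\cap B$, and therefore

$$c\bigl(\gamma(W)-\gamma(W-B)\bigr)\le k\,|W\cap B|.$$

Later adjustments preserve this inequality. Add it to the inductive inequality $c(\gamma(W-B))\le k(|W-B|-1)$. ∎

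**Theorem 2.1.** The final value of $k$ is $\Gamma$, and one of the $n-1$ blocks that were split is densest.

*Proof.* The final $k$ is the ratio $c(\gamma(U))/(|U|-1)$ of one of these blocks, so $k\le\Gamma$. Lemma 2.3 gives $k\ge\Gamma$. ∎

## 3. Computing the arboricity

This section implements pulls and proves the time bound. We begin with the work outside pulls.

By Lemma 2.1 each vertex is lifted at most $n-1$ times, and a lift of $v$ opens only edges at $v$. So there are at most $n(n-1)$ lifts, and edges open, and hence close, at most $2nm$ times in total.

For each vertex we keep its load and a list of the open edges leaving it. A lift of $v$ updates these lists by scanning the edges at $v$. For each level we keep the number of vertices of $U$ on it and a list of the active ones. A pointer tracks the highest active level. A pull at $v$ activates only vertices below $v$, so within a round the pointer rises only at a lift, and then by one. Adjusting, initializing these structures and splitting take time $O(m)$ per round. All this work totals $O(nm)$.

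For pulls we use the following result of Sleator and Tarjan [ST83, ST85], in the form employed in [GT].

**Dynamic trees.** A forest of rooted trees on $n$ vertices, with a real value on each edge, can be maintained in space $O(n)$ under these operations:

- *link* a root to a vertex of another tree, by an edge of given value;
- *cut* an edge and return its value;
- find the root or the size of the tree containing a vertex;
- on the path from a vertex to its root, add a constant to all values, or find the minimum value and the last edge attaining it.

Starting with no edges, $q$ operations take time $O(n+q\log s)$ if no tree ever has more than $s$ vertices.

Let $z=\lceil n^2/m\rceil$. During a round we maintain a forest $F$ of open edges of $\gamma(U)$, each directed from child to parent. The value of an edge is its lower share, which determines its upper share. The forest starts with no edges, and all its edges are cut just before $U$ is split. Call an iteration of the inner loop a *step*. Between steps we maintain the condition

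$$\text{every active vertex is a root, and every tree has at most } z \text{ vertices.} \tag{3}$$

A lift of $v$ closes the edges from its children, so it begins by cutting them. A pull at $v$ is done as follows.

```
link v by an open edge e that leaves it;
while v is active and not a root do begin
    shift along the tree path from v to its root;
    cut each edge that this shift closes; end;
if e ∈ F and the tree of v has more than z vertices then cut e;
```

The link is legal because $v$ is a root, and hence the lowest vertex of its tree. A shift can activate only a root, and $v$ ends up inactive or a root. At the end a tree containing $e$ has at most $z$ vertices, and every other tree is part of an old tree. So (3) is preserved, and no tree ever has more than $2z$ vertices.

**Lemma 3.1.** The algorithm makes $O(nm)$ steps and $O(nm)$ dynamic tree operations.

*Proof.* When the last line of a pull cuts $e$, regard that cut as cancelling the link in the first line. Call every other link or cut a *change*. Seen between steps, $F$ evolves by changes alone. A cut that is a change occurs when its edge closes or a round ends, so there are at most $2nm+n^2$ of them. Links exceed cuts by less than $n$. Hence there are $O(nm)$ changes.

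Every shift of a pull except the last closes an edge. So a step with $j$ changes uses $O(j+1)$ tree operations. It remains to count the pulls that make no change, which we call *plain*.

A plain pull at $v$ temporarily joins the tree $T$ of $v$ to a tree $T'$, where $|T|+|T'|>z$. It makes $v$ inactive, can activate only the root of $T'$, and leaves the trees as they were. Call a tree *large* if it has more than $z/2$ vertices, and *small* otherwise. At least one of $T$ and $T'$ is large.

*Plain pulls with $T$ large.* Begin a new *phase* with each round and after each lift. There are fewer than $n^2$ phases. Within a phase the highest active level never rises, and a pull activates only vertices below that level. So each vertex makes at most one plain pull per phase. A phase begins with at most $2n/z$ roots of large trees, and each change creates at most one new such root. The number of these pulls is therefore at most $n^2\cdot 2n/z+O(nm)=O(nm)$.

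*Plain pulls with $T$ small.* Let $\Phi$ be the number of active roots of small trees. Each of these pulls decreases $\Phi$ by one, because $T'$ is large. Every round begins with $\Phi\le n$. We have already shown that there are $O(nm)$ other steps. Such a step with $j$ changes affects at most two trees and leaves at most $j+2$ in their place, so it increases $\Phi$ by at most $j+2$. Since $\Phi\ge0$, the number of these pulls is at most $n^2+O(nm)=O(nm)$. ∎

**Theorem 3.1.** For a graph with capacities $c\in\mathbf R_+^E$, the integral and fractional arboricity and a densest set can be found deterministically in time $O(nm\log(n^2/m))$ and space $O(m)$.

*Proof.* By Lemma 3.1 the algorithm halts, and its tree operations take time $O(nm\log 2z)$. The remaining work is $O(nm)$, and we store $O(1)$ items per vertex and edge. Theorem 2.1 gives $\Gamma$, and hence $\lceil\Gamma\rceil$. Saving the block of greatest ratio gives a densest set. ∎

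We add two remarks. First, the analysis uses $n$ and $m$ only as upper bounds on the numbers of vertices and edges. The same bounds therefore hold, with the original $n$, $m$ and $z$, for any graph obtained from $G$ by deletion and contraction.

Second, integral capacities do not lead to long numbers. If the adjust line rounds the ratio up, then $k$ and all shares and loads can be kept as integers at most $c(E)$. By Lemma 2.3 the output is then $\lceil\Gamma\rceil$. To obtain $\Gamma$, run this version on the capacities $n^2c$. The greatest ratio of a block, measured with $c$, differs from $\Gamma$ by less than $1/n^2$. Both are fractions with denominator less than $n$, so they are equal.

## 4. Minimum-cost bases

This section finds a polymatroid base by replacing the adjust line. The plan of taking long prefixes is Gabow's [Ga]; the splitting algorithm supplies each prefix together with a set to contract.

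Fix $k\ge0$. The $k$-sparse vectors form the *graphic polymatroid* with parameter $k$. A *base* of $c$ is a maximal $k$-sparse vector $b\le c$. Given a linear cost function, number the edges by nondecreasing cost. Edmonds' greedy theorem [E] says that the lexicographically greatest $k$-sparse vector $b\le c$ is a base of minimum cost. We compute this $b$.

A *prefix* of $c$ is a vector $p=(c_1,\dots,c_{i-1},p_i,0,\dots,0)$ with $0\le p_i\le c_i$. By the choice of $b$, every $k$-sparse prefix satisfies $p\le b$.

Run the splitting algorithm with the given $k$ on a copy $p$ of $c$, using the following adjust line:

> If $p(\gamma(U))>k(|U|-1)$, replace $p$ by a prefix of $p$ for which equality holds, and decrease shares to match.

The prefix is taken over all of $E$, and a backward scan finds it in time $O(m)$. This line has the properties required in Section 2, so Lemmas 2.1–2.3 and the time bound still apply. The final $p$ is a $k$-sparse prefix of $c$, and hence $p\le b$.

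If $p=c$ then $b=c$. Otherwise let $U$ be the last block that caused a decrease. Then $p(\gamma(U))=k(|U|-1)$, which forces $b=p$ on $\gamma(U)$. Record these components of $b$ and repeat on $G/U$, with the original capacities and order of the remaining edges.

**Theorem 4.1.** A minimum-cost base of a vector $c\in\mathbf R_+^E$ in a graphic polymatroid can be found in time $O(n^2m\log(n^2/m))$ and space $O(m)$.

*Proof.* Each repetition reduces the number of vertices, which gives the bounds. For correctness it suffices to show that a vector $x\ge0$ agreeing with $p$ on $\gamma(U)$ is $k$-sparse in $G$ exactly when its other components are $k$-sparse in $G/U$.

Put $s(W)=k(|W|-1)-x(\gamma(W))$. This function is submodular, vanishes at $U$, and is nonnegative on nonempty subsets of $U$. Sparsity in $G/U$ says that $s\ge0$ on the nonempty sets that contain $U$ or miss $U$. That implies the remaining inequalities, since any $W$ meeting $U$ has

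$$s(W)=s(W)+s(U)\ge s(W\cup U)+s(W\cap U)\ge0.\qquad∎$$

## 5. Packing spanning trees

This section deduces the packing bound by contracting densest sets. The reduction is known (see [CFL]), and we include a proof for completeness.

The *strength* $\sigma(G)$ of a connected graph is the minimum of $c(\delta(\Pi))/(|\Pi|-1)$ over partitions $\Pi$ of $V$ into at least two parts. Here $\delta(\Pi)$ is the set of edges joining different parts. A one-vertex graph has strength $\infty$. By the theorem of Tutte and Nash-Williams [T, NW61], $\sigma(G)$ is the fractional packing number of spanning trees. The integral packing number is $\lfloor\sigma(G)\rfloor$. In a disconnected graph one packs maximal forests, and the packing numbers are the minima over the components.

**Lemma 5.1.** If $W$ is densest in a connected graph $G$, then $\sigma(G)=\min\{\Gamma,\sigma(G/W)\}$.

*Proof.* Let $\mu$ be the right-hand side. The partition into singletons has ratio at most $\Gamma$, and every partition of $G/W$ gives one of $G$ with the same ratio. So $\sigma(G)\le\mu$.

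Conversely let $\Pi$ have $t$ parts, of which $q$ meet $W$. Since $c$ is $\Gamma$-sparse, the edges of $\gamma(W)$ inside parts have capacity at most $\Gamma(|W|-q)$. Those in $\delta(\Pi)$ therefore have capacity at least $\Gamma(q-1)$. Merging the $q$ parts gives a partition of $G/W$ into $t-q+1$ parts. Its crossing edges lie in $\delta(\Pi)-\gamma(W)$ and have capacity at least $\mu(t-q)$. Adding gives $c(\delta(\Pi))\ge\mu(t-1)$. ∎

**Theorem 5.1.** The integral and fractional packing numbers of a graph with capacities $c\in\mathbf R_+^E$ can be found in time $O(n^2m\log(n^2/m))$ and space $O(m)$.

*Proof.* In each component, find a densest set by Theorem 3.1 and contract it, until one vertex remains. There are fewer than $n$ contractions in all. By Lemma 5.1 the fractional packing number is the least value of $\Gamma$ encountered. ∎
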